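# Straight-Line Flows with Almost Independent Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of the input and output of a straight-line flow. Tsimpos and Marzouk showed that an affine process induces such a flow only if its endpoints are deterministically coupled. We ask *how much of this determinism is visible at finite resolution*, that is, after passing to weak limits. The answer depends on the dimension. In the plane, every limit coupling is singular, and its Reynolds tensor has rank at most one when the marginal has a density. In dimension three and higher, smooth incompressible straight flows with uniformly bounded densities approximate every coupling with a bounded, suitably decaying density, including independent couplings. Even with both marginals held exactly fixed, the limit can dominate a multiple of the independent coupling on every compact set. The obstruction is topological, and the construction is arithmetic.

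## 1 Introduction

Flow-based generative models move a source $\mu_0$ to a target $\mu_1$ along the conditional velocity of a stochastic process [ABV23, LCB+22, LGL22]. Sampling is cheapest when the flow is *straight*, $\phi_t(x)=x+t\,u(x)$, because one Euler step is then exact.

For the affine process $X_t=(1-t)X_0+tX_1$, Tsimpos and Marzouk [TM25, Theorem 5] showed that straightness forces the conditional covariance of the velocity to vanish. Hence $X_1$ is a function of $X_0$, which excludes the independent coupling used in standard training. However, the graph of a rapidly oscillating function can look like a product measure to any fixed collection of continuous statistics. This leaves a natural question:

> *How close to independent can the endpoints of a straight flow be?*

Chambolle and Hertrich [CH26, Section 2.2] showed by example that a limit of straight couplings need not be straight. The Mikado flows of Daneri and Székelyhidi [DS17, Lemma 2.3] are straight, and their rescalings produce any positive definite Reynolds tensor in $\mathbb R^3$. They use finitely many directions, so the resulting limit couplings are singular. Tsimpos, Sharp and Marzouk [TSM26] obtain straight flows from non-affine processes with independent endpoints. There the independence belongs to the training process, whereas our question concerns the flow itself.

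**Contributions.** We find a threshold between dimensions two and three.

1. *An obstruction in the plane.* Every limit coupling has Lebesgue-null support (Theorem 2). The flows need only be continuous.
2. *Almost independent endpoints for $d\ge3$.* Independent couplings are limits of smooth, exactly straight, volume-preserving flows whose densities stay uniformly bounded (Theorem 5).
3. *Exact marginals.* Take two smooth positive densities on a cube with a common marginal in three coordinates. There are exact straight transports between them whose limit locally dominates a multiple of the independent coupling (Theorem 6).

**Scope and implications.** The results are structural, and we propose no algorithm. They show that for $d\geq 3$, straightness and density bounds do not force any dependence between noise and sample at a fixed resolution. In the plane, straightness alone does.

## 2 Main results

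### 2.1 Preliminaries

Let $D\subset\mathbb R^d$ be open and convex, possibly all of $\mathbb R^d$. A *straight flow* on $D$ is a family of injective maps $\phi_t=\mathrm{id}+t\,u$, $t\in[0,1]$, with $u:D\to\mathbb R^d$ continuous. It *preserves $D$* if each $\phi_t$ is a homeomorphism of $D$. A *straight coupling* is the law of $(X_0,\phi_1(X_0))$ for some $D$-valued $X_0$. A *limit coupling* is a probability measure that is a weak limit of straight couplings on $D$.

To any coupling $\gamma$ we attach the affine process $X_t=(1-t)X_0+tX_1$ with $(X_0,X_1)\sim\gamma$. We write $\mu_t$ for the law of $X_t$ and $\rho_t$ for its density, if there is one. When second moments are finite, the *Reynolds tensor* is
$$\Pi_t(x)=\operatorname{Cov}(\dot X_t\mid X_t=x).$$
For a straight coupling, $\dot X_t=u(\phi_t^{-1}(X_t))$, so $\Pi_t\equiv0$.

> **Problem:** In which dimensions can a limit coupling have a nonzero absolutely continuous part? In which dimensions can it be a product of two densities?

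For $d=1$ the maps $\phi_1$ are increasing, so limit couplings are monotone and hence singular.

### 2.2 An obstruction in the plane

Determinism can already be lost when $d=2$. With a fixed source density, the shears $u_n(x)=(0,\sin nx_1)$ give a limit with $\Pi_0=\operatorname{diag}(0,\frac12)$. We show that fluctuation along one direction is the most that can occur.

**Proposition 1.** *Let $D\subset\mathbb R^2$. Let $v^n:D\to\mathbb R^2$ be continuous, with $\mathrm{id}+s\,v^n$ injective for all $s\in[0,\frac12]$. Let $\Gamma$ be the set of $(x,a)\in D\times\mathbb R^2$ such that $(x_n,v^n(x_n))\to(x,a)$ for some sequence $(x_n)$. Then for almost every $x\in D$, the fiber $\Gamma_x=\{a:(x,a)\in\Gamma\}$ is contained in a line.*

The idea is that each particle near $x$ forbids a ray of velocities at $x$, namely those that would cause a collision. If three non-collinear velocities occur densely, four such rays enclose one of them. A continuous velocity field cannot leave this enclosure. All proofs are in Appendix A.

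**Theorem 2.** *Let $d=2$ and let $\gamma$ be a limit coupling.*

1. *The support of $\gamma$ has Lebesgue measure zero in $\mathbb R^4$.*
2. *Suppose $\mu_t$ has a density, and either $t=0$ or the approximating flows preserve $D$. Then for $\mu_t$-almost every $x$, the law of $\dot X_t$ given $X_t=x$ is carried by a line. In particular, $\det\Pi_t=0$ whenever $\Pi_t$ is defined.*

The obstruction is also visible on finite data, even though two independent sample paths almost surely never collide.

**Corollary 3.** *Let $d=2$ and let $(X^i,Y^i)_{i\le N}$ be i.i.d. samples from a density on $D\times\mathbb R^2$. With probability at least $1-Ce^{-cN}$, no straight flow on $D$ satisfies $\phi_1(X^i)=Y^i$ for all $i$. The constants $C,c>0$ do not depend on $N$.*

### 2.3 Almost independent endpoints in dimension three and higher

For $d\ge3$ we move mass along disjoint tubes, as in [DS17]. To obtain a diffuse limit with bounded densities, the tubes must pass near every point in every direction while filling a fixed fraction of space. We arrange this using integer points on a quadric.

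Let $P:\mathbb R^d\to\mathbb R^3$ be the projection onto the first three coordinates. Fix the probability density $\nu(a)=c_d(1+|a|)^{-d-1}$ on $\mathbb R^d$.

**Lemma 4.** *Let $d\ge3$ and $r_n=1/(12n^2)$. There are $\kappa>0$ and locally finite families $\mathcal L_n$ of lines in $\mathbb R^3$, at mutual distance at least $3r_n$, with the following property. Each $\ell\in\mathcal L_n$ carries a vector $a_\ell\in\mathbb R^d$ with $Pa_\ell$ parallel to $\ell$, and an integer $j_\ell\ge1$, such that*
$$r_n^2\sum_{\ell\in\mathcal L_n,\ j_\ell=j}\ \int_{\ell\times\mathbb R^{d-3}}F(x,a_\ell)\,d\mathcal H^{d-2}(x)\ \longrightarrow\ \kappa\,2^{-j}\iint F(x,a)\,\nu(a)\,dx\,da \tag{1}$$
*for every $j\geq1$ and $F\in C_c(\mathbb R^d\times\mathbb R^d)$.*

Positive-density packings by non-parallel cylinders go back to Kuperberg [Kup90]; see also [IL18]. Lattices in the space of lines were used by Kallenberg [Kal77].

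**Theorem 5.** *Let $d\ge3$, and let $\gamma$ have a density $g(x,y)\le M(1+|y-x|)^{-d-1}$. There are smooth, bounded, Lipschitz fields $u_n$ and smooth positive probability densities $\rho_0^n$ on $\mathbb R^d$ such that:*

1. *$\phi^n_t=\mathrm{id}+t\,u_n$ is a volume-preserving diffeomorphism of $\mathbb R^d$ for every real $t$;*
2. *the transported densities satisfy $\rho^n_t(x)\le C_dM$ for all $n,t,x$;*
3. *the straight couplings $(\mathrm{id},\phi_1^n)_\sharp\rho_0^n$ converge weakly to $\gamma$.*

The hypothesis holds for $\mu_0\otimes\mu_1$ whenever both densities are bounded by a multiple of $(1+|x|)^{-d-1}$. An example is a Gaussian source with any bounded, compactly supported target density. Theorems 2 and 5 answer both parts of the Problem: exactly when $d\ge3$.

### 2.4 Exact marginals

In Theorem 5 the marginals converge only weakly. In [TM25] the marginals are prescribed, and every $\rho_t$ is positive on one fixed bounded domain. Non-singular limits exist under these constraints too.

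**Theorem 6.** *Let $d\ge3$ and $D=(0,1)^d$. Let $\mu_0,\mu_1$ have smooth positive densities on $\overline D$, with $P_\sharp\mu_0=P_\sharp\mu_1$. There are straight flows $\phi^n_t$ of smooth diffeomorphisms of $D$, with $(\phi^n_1)_\sharp\mu_0=\mu_1$ for every $n$, whose couplings converge weakly to some $\gamma$. For every compact $K\subset D$ there is $c_K>0$ such that*
$$\gamma\ \ge\ c_K\,\mu_0\otimes\mu_1\qquad\text{on }K\times K .$$

The hypothesis holds when $\mu_0=\mu_1$. It also holds for any two smooth positive densities on a closed cube after adjoining three independent uniform coordinates. The limit charges every subset of $D\times D$ of positive volume, whereas in the plane its support has volume zero.

## 3 Discussion

Straightness of an affine process implies determinism in every dimension. Under weak limits, a rank constraint on the Reynolds tensor survives in the plane. From dimension three on, the limit can be independent.

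**Limitations.** We obtain full independence with weakly converging marginals, and a positive independent component with exact marginals. We do not obtain full independence and exact marginals together. The constants $c_K$ are very small. The Lipschitz constants of the flows diverge, as they must by the Arzelà–Ascoli theorem.

**Open directions.**

- *Exact independence.* For $d\ge3$, can the limit in Theorem 6 equal $\mu_0\otimes\mu_1$?
- *General marginals.* Can the assumption $P_\sharp\mu_0=P_\sharp\mu_1$ be removed?
- *Rates.* How close to independence can an $L$-Lipschitz straight flow come?

**Outlook.** Monotonicity is preserved by weak limits, and [CH26] uses this to control reflow with minibatch optimal transport. Theorem 5 shows that convergence arguments need some information of this kind. Zero training loss, smoothness of each iterate and uniform density bounds do not by themselves exclude an independent limit.

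## References

- [AA99] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.
- [ABV23] M. Albergo, N. Boffi and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.
- [CH26] A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.
- [DS17] S. Daneri and L. Székelyhidi Jr. Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations. *Arch. Ration. Mech. Anal.* 224, 2017.
- [HB96] D. R. Heath-Brown. A new form of the circle method, and its application to quadratic forms. *J. Reine Angew. Math.* 481, 1996.
- [IL18] D. Ismailescu and P. Laskawiec. Dense packings with nonparallel cylinders. arXiv:1809.10721.
- [Kal77] O. Kallenberg. A counterexample to R. Davidson's conjecture on line processes. *Math. Proc. Cambridge Philos. Soc.* 82, 1977.
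- [Kup90] K. Kuperberg. A nonparallel cylinder packing with positive density. *Mathematika* 37, 1990.
- [LCB+22] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. arXiv:2210.02747.
- [LGL22] X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003.
- [TM25] P. Tsimpos and Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657.
- [TSM26] P. Tsimpos, D. Sharp and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439.

## A Proofs

### A.1 Notation

In the plane, $a\times b=a_1b_2-a_2b_1$. The open ball of radius $\varepsilon$ about $a$ is $B(a,\varepsilon)$.

Write a line in $\mathbb R^3$ as $\ell=p+\mathbb Re$, with $|e|=1$ and $p\perp e$, and complete $e$ to an orthonormal basis $(e,e',e'')$. For $r>0$ we use the affine coordinates $(z,w,q)$ on $\mathbb R^d$ given by
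$$x=\big(p+se+r(we'+ze''),\,x_4,\dots,x_d\big),\qquad q=(s,x_4,\dots,x_d).$$
Then $dx=r^2\,dw\,dz\,dq$. Put $\bar x=(p+se,x_4,\dots,x_d)$. The *tube* $C_\ell$ is the set where $(w,z)\in(0,1)^2$, and on it $|x-\bar x|<\sqrt2\,r$.

For $r=r_n$, the tubes of the lines in Lemma 4 are disjoint. By (1), for fixed $j$ and $R$, only $O(r_n^{-2})$ lines with $j_\ell=j$ and $|a_\ell|\le R$ meet a given bounded set. Consequently, errors that are uniformly $o(1)$ on bounded parts of these tubes contribute $o(1)$ in total.

### A.2 Proofs

**Proof of Proposition 1.**

*Step 1: an enclosure in velocity space.* Fix non-collinear $a,b,c\in\mathbb R^2$ and a closed disk $B$ centered at $a$ that contains neither $b$ nor $c$. Put $k_1=k_2=b$ and $k_3=k_4=c$. Let $e_i$ be the unit vector $(a-k_i)/|a-k_i|$ rotated by the angle $(-1)^i\vartheta$, and set
$$G_i(q)=(-1)^{i+1}\,e_i\times(q-k_i).$$
The set $\{G_1,G_2\ge0\}$ is the wedge of half-angle $\vartheta$ about the ray from $b$ through $a$. The set $\{G_3,G_4\ge0\}$ is the corresponding wedge from $c$. The two rays meet only at $a$. Hence, for small $\vartheta>0$,
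$$\min_iG_i(a)>0,\qquad \min_iG_i(q)<0\ \ (q\in\partial B),\qquad \min_i\,e_i\cdot(q-k_i)>0\ \ (q\in B). \tag{2}$$

Keep $B$ fixed. By compactness, there is $\varepsilon>0$ such that (2) persists when $a$ and each $e_i$ and $k_i$ are moved by less than $\varepsilon$, with the last quantity exceeding $2\varepsilon$. We also require that $B(a,\varepsilon)\subset B$ and $B(b,\varepsilon)\cap B=\emptyset$.

*Step 2: a collision.* Let $E$ be the set of $x\in D$ whose fiber meets each of $B(a,\varepsilon)$, $B(b,\varepsilon)$ and $B(c,\varepsilon)$. The set $\Gamma$ is relatively closed, so $E$ is an intersection of three $\sigma$-compact sets and is Borel. We show that $E$ has no density point by testing it in thin cones, a familiar device for monotone maps (see [AA99] for that theory).

Suppose $x\in E$ is a density point. Then there are $y_1,\dots,y_4\in E$ such that, for $y=x$,
$$0<|y_i-y|<\varepsilon,\qquad \Big|\frac{y_i-y}{|y_i-y|}-e_i\Big|<\varepsilon. \tag{3}$$
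These conditions are open. By the definition of $\Gamma$, for large $n$ we can move each $y_i$ slightly and choose $x',x''$ near $x$ so that
$$|v^n(y_i)-k_i|<\varepsilon,\qquad |v^n(x')-a|<\varepsilon,\qquad|v^n(x'')-b|<\varepsilon,$$
and so that (3) holds for every $y\in[x',x'']$. On this segment define the continuous functions
$$e_i(y)=\frac{y_i-y}{|y_i-y|},\qquad g_i(y)=(-1)^{i+1}e_i(y)\times\big(v^n(y)-v^n(y_i)\big).$$

By the perturbed form of (2), all $g_i$ are positive at $x'$. Since $v^n(x'')\notin B$, there is a first point of the segment where $v^n$ reaches $\partial B$, and there some $g_i$ is negative. At an earlier point $y$ we therefore have $g_i(y)=0$ and $v^n(y)\in B$. The last condition in (2) gives
$$v^n(y)-v^n(y_i)=\lambda\,e_i(y)\quad\text{with }\lambda>2\varepsilon.$$
For $s=|y_i-y|/\lambda<\frac12$ we obtain $y+s\,v^n(y)=y_i+s\,v^n(y_i)$, which contradicts injectivity. By the Lebesgue density theorem, $E$ is null.

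*Step 3: conclusion.* Countably many of the sets $B(a,\varepsilon)\times B(b,\varepsilon)\times B(c,\varepsilon)$ cover all non-collinear triples. Outside the union of the corresponding null sets $E$, no fiber contains such a triple. ∎

**Proof of Theorem 2.** Let $\gamma_n\to\gamma$ be straight couplings with flows $\phi_t^n=\mathrm{id}+tu_n$. Every neighborhood of a point of $\operatorname{supp}\gamma$ has positive $\gamma_n$-mass for all large $n$. Each such point is therefore a limit of points $(x_n,\phi^n_1(x_n))$.

Suppose that $t=0$ or that the flows preserve $D$. Then $v^n=u_n\circ(\phi^n_t)^{-1}$ is continuous on $D$, and
$$\mathrm{id}+s\,v^n=\phi^n_{t+s}\circ(\phi^n_t)^{-1}$$
is injective whenever $t+s\in[0,1]$. Proposition 1 applies to $v^n$ if $t\le\frac12$, and to $-v^n$ otherwise.

The support of the law of $(X_t,\dot X_t)$ is the image of $\operatorname{supp}\gamma$ under a linear isomorphism. It lies over $\overline D$, and its part over $D$ lies in the set $\Gamma$ associated with $(v^n)$. Since $\partial D$ is null, almost all of its fibers lie in lines. This proves part 2. Part 1 follows from the case $t=0$ and Fubini's theorem. ∎

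**Proof of Corollary 3.** Let $(\omega_i)$ be dense in the support of the sampling law, a set of positive volume. Suppose that for every $n$ there is a straight flow such that the graph of $\phi_1$ meets all of $B(\omega_1,1/n),\dots,B(\omega_n,1/n)$. Then every point of the support is a limit of points of these graphs. Proposition 1 makes the support null, a contradiction.

So for some $n$, no such graph meets all $n$ balls. Each ball has probability at least some $\pi>0$. The sample visits all of them with probability at least $1-n(1-\pi)^N$. ∎

**Proof of Lemma 4.** We use the following counting theorem [HB96, Theorems 3 and 5]. Let $Q$ be a nonsingular integral quadratic form in six variables with a nonzero rational zero. There is $\mathfrak S>0$ such that, for every $W\in C_c^\infty(\mathbb R^6\setminus\{0\})$,
$$\lim_{H\to\infty}H^{-4}\sum_{\xi\in\mathbb Z^6,\ Q(\xi)=0}W(\xi/H)=\mathfrak S\int W\,\delta(Q), \tag{4}$$
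where $\int W\,\delta(Q)=\lim_{\epsilon\to0}(2\epsilon)^{-1}\int_{|Q|\le\epsilon}W$.

The sum in (4) vanishes for small $H$, so it is $O(H^4)$ uniformly in $H>0$. Möbius inversion and dominated convergence then give (4) for primitive $\xi$, with $\mathfrak S$ multiplied by $90/\pi^4$. This is vague convergence of positive measures. It therefore extends to bounded $W$, compactly supported away from $0$, that are continuous $\delta(Q)$-almost everywhere.

*Step 1: the lines.* Put
$$h(\xi)=(\xi_1+\sqrt3\,\xi_3,\ \xi_2+\sqrt3\,\xi_4,\ \xi_5),\qquad m(\xi)=(\xi_1-\sqrt3\,\xi_3,\ \xi_2-\sqrt3\,\xi_4,\ \xi_6),$$
$$Q(\xi)=h\cdot m=\xi_1^2+\xi_2^2-3\xi_3^2-3\xi_4^2+\xi_5\xi_6 .$$
If $Q(\xi)=0$ and $h\neq0$, then $\{x:x\times h=m\}$ is a line with direction $h$. Let $\mathcal L_n$ consist of these lines for primitive zeros $\xi$ with $\xi_5>0$ and $n\le|h(\xi)|\le2n$.

*Step 2: separation.* The equation $\xi_1^2+\xi_2^2=3(\xi_3^2+\xi_4^2)$ has no nonzero rational solution. Indeed, in a coprime integer solution, $3$ would divide $\xi_1$ and $\xi_2$, and then also $\xi_3$ and $\xi_4$.

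Let $\xi\ne\tilde\xi$ be two vectors from Step 1. They are linearly independent. We claim that the integer $Q(\xi+\tilde\xi)$ is nonzero. Otherwise $Q$ vanishes on their rational span. That span contains a nonzero vector with fifth coordinate $0$, which by the previous paragraph is a multiple of $\mathbf e_6=(0,0,0,0,0,1)$. But $Q(\xi+\mathbf e_6)=\xi_5\ne0$, a contradiction.

For points $x,\tilde x$ on the two lines, it follows that
$$1\le|Q(\xi+\tilde\xi)|=|h\cdot\tilde m+\tilde h\cdot m|=|(x-\tilde x)\cdot(h\times\tilde h)|\le4n^2|x-\tilde x|.$$
Hence $|x-\tilde x|\ge3r_n$. In particular, $\mathcal L_n$ is locally finite.

*Step 3: equidistribution.* Write $h=\tau e$ and $m=\tau\,p\times e$, with $\tau>0$, $|e|=1$ and $p\perp e$. The associated line is $p+\mathbb Re$. The map $\xi\mapsto(h,m)$ is a linear isomorphism, so $\delta(Q)$ is a constant multiple of $\tau^3\,d\tau\,de\,dp$. Restrict the primitive count to $1\le\tau\le2$ and to the hemisphere $S^2_+=\{e_3>0\}$. For some $\kappa>0$, we obtain
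$$r_n^2\sum_{\ell\in\mathcal L_n}G(e_\ell,p_\ell)\longrightarrow\kappa\int_{S^2_+}\int_{e^\perp}G(e,p)\,dp\,de \tag{5}$$
for every bounded continuous $G$ that vanishes for large $|p|$. Here $de$ is the uniform probability measure on $S^2_+$.

*Step 4: the labels.* Since $\nu$ is rotation invariant, a vector with law $\nu$ can be written as $(\alpha e,a')$, where $e$ is uniform on $S^2_+$ and independent of $(\alpha,a')\in\mathbb R\times\mathbb R^{d-3}$. For each line, draw an independent copy of $(\alpha,a')$ and set $a_\ell=(\alpha e_\ell,a')$. Independently, let $j_\ell=j$ with probability $2^{-j}$.

By (5) and Fubini's theorem, the expectation of the left side of (1) tends to the right side. The left side is a sum of $O(r_n^{-2})$ independent terms of size $O(r_n^2)$, so its variance is $O(n^{-4})$. Chebyshev's inequality and the Borel–Cantelli lemma give (1) almost surely.

Fix a realization for which this holds for all $j$ and for a countable family of test functions that determines vague convergence. Then (1) holds for all $F$. ∎

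**Proof of Theorem 5.** By truncation, mollification and normalization, $g$ is an $L^1$ limit of smooth compactly supported probability densities that satisfy the hypothesis with $2M$. Weak convergence is metrizable, so a diagonal argument reduces the theorem to $g\in C_c^\infty$.

Choose $\beta\in C_c^\infty((0,1)^2)$ with $\beta\geq0$ and $\int\beta=1$. Choose $\tilde\beta\in C_c^\infty((0,1)^2)$ equal to $1$ on $\operatorname{supp}\beta$. Keep those $\ell\in\mathcal L_n$ with $j_\ell=1$ for which $g(x,x+a_\ell)$ does not vanish identically on $C_\ell$. There are finitely many. On their tubes put
$$u_n(x)=\tilde\beta(w,z)\,a_\ell,\qquad f_n(x)=\frac2\kappa\,\frac{g(x,x+a_\ell)}{\nu(a_\ell)}\,\beta(w,z),$$
and set both to zero elsewhere. Both are smooth, and $u_n$ is bounded and Lipschitz.

Translation along $a_\ell$ leaves $w$ and $z$ unchanged. Thus $\mathrm{id}+tu_n$ is a shear of each tube, with Jacobian determinant $1$ and inverse $\mathrm{id}-tu_n$. This proves part 1.

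Wherever $f_n\neq0$ in $C_\ell$, we have $u_n=a_\ell$. For bounded continuous $F$, replacing $x$ by $\bar x$ and using (1) gives
$$\int F(x,x+u_n(x))\,f_n(x)\,dx\longrightarrow\iint F(x,x+a)\,g(x,x+a)\,dx\,da=\int F\,d\gamma.$$
In particular $\int f_n\to1$. Also $f_n\le2M\|\beta\|_\infty/(\kappa c_d)$.

Add $1/n$ times the standard Gaussian density to $f_n$, and let $\rho^n_0$ be the normalized sum. This gives part 3. After discarding finitely many $n$, it also gives part 2 at $t=0$. The bound holds at all times because the flow preserves volume. ∎

**Proof of Theorem 6.** Let $S$ be the Knothe–Rosenblatt map from $\mu_0$ to $\mu_1$, obtained by matching successive conditional distribution functions. It is a smooth diffeomorphism of $\overline D$ that preserves each face. Its Jacobian matrix is lower triangular with positive diagonal. It fixes the first three coordinates, because $P_\sharp\mu_0=P_\sharp\mu_1$. We will take $\phi^n_1=S\circ\Psi_n$, where $\Psi_n$ preserves $\mu_0$ and acts inside the tubes.

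*Step 1: a measure-preserving map of one tube.* Fix $j$, and put $I_j=[2^{-j-1},1-2^{-j-1}]$ and $K_j=I_j^d$. Choose the following cutoffs:

- $\chi\in C_c^\infty((0,1)^3)$, equal to $1$ on $I_j^3$;
- $\chi_*\in C_c^\infty((0,1))$, equal to $1$ on $I_j$;
- $k\in C_c^\infty((-5,0))$, equal to $1$ on $[-4,-1]$;
- $\eta\in C_c^\infty((0,1))$, equal to $1$ on $[\frac13,\frac23]$.

Consider a line $\ell$ that meets $\operatorname{supp}\chi$ and a vector $a=(\alpha e,a_4,\dots,a_d)$ with $|a|\le\sqrt d$. In the coordinates of Section A.1, put $\bar\rho(q)=\rho_0(\bar x)$ and
$$b(q)=\chi(p+se)\,\big(\alpha,\ a_4\chi_*(x_4),\ \dots,\ a_d\chi_*(x_d)\big).$$
For $\epsilon>0$ let $\psi(w)=w\,k(\epsilon\log w)$, and consider the system
$$\dot z=0,\qquad \dot w=-\frac{\eta(z)\,\psi(w)\,\nabla_q\!\cdot(\bar\rho\, b)}{\rho_0(x)},\qquad \dot q=\frac{\eta(z)\,\psi'(w)\,\bar\rho\, b}{\rho_0(x)}. \tag{6}$$
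For small $r$, this is a smooth vector field on $\overline D$, supported in $C_\ell$ and tangent to all faces. Its product with $\rho_0$ is divergence free. Its time-one map $\Psi_\ell$ therefore preserves $\mu_0$, the tube and each face.

In the variable $\zeta=\epsilon\log w$, system (6) becomes
$$\dot\zeta=-\epsilon\,\eta(z)\,k(\zeta)\,\frac{\nabla_q\!\cdot(\bar\rho\, b)}{\rho_0(x)},\qquad \dot q=\eta(z)\,(k+\epsilon k')(\zeta)\,\frac{\bar\rho}{\rho_0(x)}\,b(q). \tag{7}$$
This system also makes sense at $r=0$, where $\rho_0(x)=\bar\rho$, and it is then smooth in $\epsilon$ down to $\epsilon=0$. By (6), $|\dot w/w|\le C$, with $C$ depending on $j$ but not on $\ell$, $a$, $\epsilon$ or $r$.

*Step 2: the Jacobian condition.* We claim that there are $\epsilon_j\in(0,1/C)$ and $\bar r_j>0$ such that, for $\epsilon=\epsilon_j$, $r\le\bar r_j$ and all $\ell,a$ as above,
$$\det\big((1-t)I+t\,\nabla(S\circ\Psi_\ell)\big)>0\quad\text{on }\overline D,\quad\text{for all }t\in[0,1]. \tag{8}$$
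Off the support of (6), this follows from the triangular form of $\nabla S$. On the support, the data $(p,e,e',e'',a,z,\zeta,q)$ range over a fixed compact set. The determinant is unchanged by an affine change of coordinates. We may also omit $z$, which both maps fix.

Let $A$ be the Jacobian matrix of $S\circ\Psi_\ell$ in the variables $(\zeta,s,x_4,\dots,x_d)$. At $r=\epsilon=0$ we have $\dot\zeta=0$, and each component of $\dot q$ depends only on its own variable and earlier ones. So $A$ is then lower triangular with positive diagonal. These matrices form a compact set $\mathcal A$.

By smooth dependence on parameters, we can make $A$ uniformly as close to $\mathcal A$ as we wish. To do so, first choose $\epsilon$ small with $r=0$, and then choose $r$ small.

Let $\hat w$ be the $w$-coordinate of the image point. In the affine variables $(w,q)$, the Jacobian matrix is
$$\operatorname{diag}(\hat w/\epsilon,I)\;A\;\operatorname{diag}(\epsilon/w,I).$$
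It is similar to $\operatorname{diag}(\hat w/w,I)\,A$, and $\hat w/w\in[e^{-C},e^C]$. The matrices $\operatorname{diag}(\theta,I)A_0$, with $\theta\in[e^{-C},e^C]$ and $A_0\in\mathcal A$, form a compact set of triangular matrices with positive diagonal. Every matrix $J$ in some neighborhood of this set satisfies $\det((1-t)I+tJ)>0$ for all $t\in[0,1]$. This proves (8).

*Step 3: the flows.* Call $\ell\in\mathcal L_n$ *active* if, with $j=j_\ell$, we have $j\le n$, $r_n\le\bar r_j$, $|a_\ell|\le\sqrt d$, and $\ell$ meets the support of the cutoff $\chi$ chosen for $j$. There are finitely many active lines. On each active tube let $\Psi_n=\Psi_\ell$, constructed with $a=a_\ell$, $\epsilon=\epsilon_j$ and $r=r_n$. Elsewhere let $\Psi_n$ be the identity. Put
$$\phi^n_t=(1-t)\,\mathrm{id}+t\,S\circ\Psi_n.$$

Then $(\phi^n_1)_\sharp\mu_0=\mu_1$. By convexity, $\phi^n_t$ maps $D$ into $D$ and each face into itself, so it is a proper self-map of $D$. By (8) it is a local diffeomorphism, hence a covering map. Since $D$ is simply connected, $\phi^n_t$ is a diffeomorphism.

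*Step 4: the limit.* Pass to a subsequence along which $(\mathrm{id},\Psi_n)_\sharp\mu_0$ converges to some $\tilde\gamma$. Fix $j$ and let
$$Z_j=\{(w,z):\ \epsilon_j\log w\in[-3,-2],\ z\in[\tfrac13,\tfrac23]\}.$$
Its area $|Z_j|$ is positive and does not depend on $n$.

Since $\epsilon_jC<1$, a solution of (7) that starts with $(w,z)\in Z_j$ keeps $\zeta\in[-4,-1]$ up to time one. At $r=0$ it therefore satisfies $\dot q=b(q)$. If both $\bar x$ and $\bar x+a$ lie in the convex set $K_j$, this solution moves $\bar x$ exactly to $\bar x+a$.

Let $F\ge0$ be continuous and supported in the interior of $K_j\times K_j$. For large $n$, every line with $j_\ell=j$ on which $F(\bar x,\bar x+a_\ell)\not\equiv0$ is active. The time-one maps of (7) converge uniformly as $r\to0$. Keeping only the parts of these tubes with $(w,z)\in Z_j$, and then using (1), we obtain
$$\begin{aligned}\int F\,d\tilde\gamma&\ge|Z_j|\lim_n r_n^2\sum_{j_\ell=j}\int F(\bar x,\bar x+a_\ell)\,\rho_0(\bar x)\,dq\\&=|Z_j|\,\kappa\,2^{-j}\iint F(x,y)\,\rho_0(x)\,\nu(y-x)\,dx\,dy .\end{aligned}$$

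The density $\nu$ is bounded below on bounded sets, and $\rho_0$ is bounded above. Hence $\tilde\gamma$ dominates a positive multiple of $\mu_0\otimes\mu_0$ on the interior of $K_j\times K_j$. These interiors exhaust $D\times D$.

Finally, the couplings of the flows $\phi^n$ converge to the image $\gamma$ of $\tilde\gamma$ under $(x,y)\mapsto(x,S(y))$. This map is a homeomorphism of $D\times D$ that sends $\mu_0\otimes\mu_0$ to $\mu_0\otimes\mu_1$. The stated lower bound follows. ∎
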